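\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[mathscr]{euscript}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{\varepsilon}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Q}{\mathsf{Q}}

\title{Sharp bounds for the low Fourier levels \\ of bounded polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that, for fixed $\ell$, learning the first $\ell$ Fourier levels of a function $f:\{-1,1\}^n\to[-1,1]$ of degree $d$ with squared $L_2$-error $\e$ requires $(d^{2\ell}\e^{-\ell-1})^{d/(d+1)}$ random queries in high dimension, and that this many suffice, both up to logarithmic factors. We also show that the largest possible $\ell_1$-norm of the level-$\ell$ coefficients of such a function has order $\min\{d,\sqrt n\}\,n^{(\ell-1)/2}$.
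\end{abstract}

\maketitle

\section{Introduction}

Write $[n]=\{1,\ldots,n\}$ and $w_S(x)=\prod_{i\in S}x_i$ for $S\subseteq[n]$. We identify a function $f:\{-1,1\}^n\to\R$ with the multilinear polynomial given by its Fourier--Walsh expansion,
\begin{equation}
f=\sum_{S\subseteq[n]}\hat f(S)w_S,\qquad\mbox{and we set}\qquad f_{\le\ell}\eqdef\sum_{|S|\le\ell}\hat f(S)w_S .
\end{equation}
Norms and expectations on the hypercube refer to the uniform probability measure. The class of functions with $f=f_{\le d}$ and $\|f\|_{L_\infty}\le1$ is denoted by $\F_{n,d}$. The letters $c,C$ stand for positive universal constants and $c_\ell,C_\ell$ for positive constants depending only on $\ell$.

\subsection{Learning the first levels of a polynomial}

A random query to an unknown $f\in\F_{n,d}$ returns a pair $(X,f(X))$, where $X$ is uniform on $\{-1,1\}^n$ and the value $f(X)$ is exact. For $\ell\in\{0,\ldots,d\}$, let $\Q(n,d,\ell,\e)$ be the least number of independent random queries from which some algorithm produces, for every $f\in\F_{n,d}$, a function $h$ satisfying
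\begin{equation}\label{eq:goal}
\|h-f_{\le\ell}\|_{L_2}^2\le\e
\end{equation}
with probability at least $\frac9{10}$. The algorithm may be randomized and its running time is unrestricted. By orthogonality, the task amounts to finding a polynomial of degree $\ell$ whose squared distance from $f$ is within $\e$ of the best possible. For $\ell=0$ it is the estimation of the mean of $f$.

The Low-Degree Algorithm of Linial, Mansour and Nisan \cite{LMN93} solves this problem with $O_\ell(n^\ell\e^{-1}\log n)$ queries. Eskenazis and Ivanisvili \cite{EI22} discovered that discarding the small empirical coefficients removes the polynomial dependence on $n$, and proved that $\Q(n,d,d,\e)=O_d(\e^{-d-1}\log n)$. Run on the first $\ell$ levels, their algorithm uses $O_d(\e^{-\ell-1}\log n)$ queries. Together with Streck \cite{EIS23}, they later proved the lower bound $\Q(n,d,d,\e)\ge c(1-\sqrt\e)2^d\log n$ for large $n$, and left the dependence on $\e$ open. Sharp bounds for a different problem, with noisy values and $L_\infty$-error, were obtained in \cite{DMVV26}. Our first result determines how far the algorithm of \cite{EI22} can be improved on each level, in the accuracy and the degree simultaneously.

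\begin{theorem}\label{thm:learn}
Let $d\ge1$, $\ell\in\{0,\ldots,d\}$, $\e\in(0,c_\ell)$ and $n\ge C_\ell d^2/\e$, and set $M\eqdef d^{2\ell}/\e^{\ell+1}$. Then
\begin{equation}\label{eq:learn}
c_\ell\,\frac{M^{\frac d{d+1}}}{\log M}\ \le\ \Q(n,d,\ell,\e)\ \le\ C_\ell\, M^{\frac d{d+1}}(\log M)^5\log n .
\end{equation}
If moreover $M\le2^{d/2}$, then
\begin{equation}\label{eq:learn2}
c_\ell\,\frac{d^{2\ell}}{\e^{\ell+1}}\ \le\ \Q(n,d,\ell,\e)\ \le\ C_\ell\,\frac{d^{2\ell}}{\e^{\ell+1}}\log n .
\end{equation}
\end{theorem}

The upper bound in \eqref{eq:learn2} is attained by the thresholding method of \cite{EI22}. Thus, for fixed $\ell$, that method is optimal up to the factor $\log n$ until $\e$ becomes exponentially small in $d$. Beyond this point the exponent $\ell+1$ can be lowered to $\frac{d(\ell+1)}{d+1}$, and no further. For $\ell=0$, the theorem says that estimating the mean of $f\in\F_{n,d}$ within $\pm t$ takes $t^{-2d/(d+1)}$ random queries, up to logarithms. The Bohnenblust--Hille exponent $\frac{2d}{d+1}$ therefore takes the place of the Monte Carlo exponent $2$.

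\subsection{The Fourier growth of a single level}

The dependence on $d$ in Theorem \ref{thm:learn} comes from sharp estimates for the quantities
\begin{equation}
L_\ell(f)\eqdef\sum_{|S|=\ell}|\hat f(S)|\qquad\mbox{and}\qquad A_\ell(f)\eqdef\Big(\sum_{|S|=\ell}|\hat f(S)|^{q_\ell}\Big)^{1/q_\ell},\quad\mbox{where } q_\ell=\frac{2\ell}{\ell+1}.
\end{equation}
By H\"older's inequality and $\binom n\ell\ge(n/\ell)^\ell$, they are related by
\begin{equation}\label{eq:holder}
L_\ell(f)\le\sqrt{\frac\ell n}\,\binom n\ell^{1/2}A_\ell(f).
\end{equation}
Iyer, Rao, Reis, Rothvoss and Yehudayoff \cite{IRRRY21} proved that $L_\ell(f)\le C_\ell d^\ell n^{(\ell-1)/2}$ on $\F_{n,d}$ and that the power of $n$ is optimal. In \cite[Corollary~3]{EI22} the constant $C_\ell$ was improved by means of the Bohnenblust--Hille inequality of \cite{DMP19}. Both proofs pass through the supremum norm of the $\ell$-th level, which can really be of order $d^\ell$. Two later works do better. Slote, Tseng and Volberg \cite{STV26} obtained $A_\ell(f)\le C_\ell d^{\lceil3\ell/2\rceil/\ell}$ for $\ell\ge2$ in the course of proving polynomial Bohnenblust--Hille bounds (see also \cite{Iva26,BNPR26}). For acceptance probabilities of $d$-query quantum algorithms, Girish \cite{Gir25} proved that $L_\ell(f)\le C_\ell d\,n^{(\ell-1)/2}(\log n)^{\ell-1}$ and asked whether her estimate is tight. We find the correct order in $n$ and $d$, up to a factor polynomial in $\ell$.

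\begin{theorem}\label{thm:growth}
For all $1\le\ell\le d\le n$,
\begin{equation}\label{eq:growth}
c\min\Big\{1,\frac d{\ell\sqrt n}\Big\}\binom n\ell^{1/2}\le\ \max_{f\in\F_{n,d}}L_\ell(f)\ \le\ \min\Big\{1,\frac{C\ell^2d}{\sqrt n}\Big\}\binom n\ell^{1/2}.
\end{equation}
\end{theorem}

The lower bounds in Theorems \ref{thm:learn} and \ref{thm:growth} rest on one family of examples. The following inequality shows that this family is extremal.

\begin{theorem}\label{thm:bh}
For all $1\le\ell\le d\le n$ and $f\in\F_{n,d}$,
\begin{equation}\label{eq:bh}
\Big(\sum_{|S|\le\ell}|\hat f(S)|^{\frac{2\ell}{\ell+1}}\Big)^{\frac{\ell+1}{2\ell}}\le C\ell^{3/2}d .
\end{equation}
If $n\ge d^2$, then some $f\in\F_{n,d}$ satisfies $A_\ell(f)\ge c\,\ell^{-3/2}d$.
\end{theorem}

The three theorems are proved in Section \ref{sec:2}. In Section \ref{sec:3} we answer the question of \cite{Gir25} on every fixed level, and we give an example showing that the usual mixed-norm argument cannot yield \eqref{eq:bh}.

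\section{Proofs}\label{sec:2}

We write $T_\rho g(x)=g(\rho x)$ for the noise operator, which is a positive contraction on every $L_p$ when $\rho\in[0,1]$. We use hypercontractivity (see \cite[Chapter~9]{OD14}) in the two forms
\begin{equation}\label{eq:hyp}
\|T_{\sqrt{p-1}}\,g\|_{L_2}\le\|g\|_{L_p}\quad(1\le p\le2),\qquad\qquad \E g^4\le9^{\deg g}(\E g^2)^2 .
\end{equation}

We begin with the examples. They are Chebyshev polynomials of polynomials with random signs. These two classical ingredients appear separately in \cite[Propositions~2 and~4]{IRRRY21}, and composing them is the polynomial analogue of amplitude amplification \cite{BHMT02}. Given $\ell\le k$, let $D=\binom k\ell$. For signs $\sigma=(\sigma_S)$ indexed by the $\ell$-element subsets of $[k]$, put
\[
p_\sigma\eqdef\frac1{\sqrt D}\sum_{S\subseteq[k],\,|S|=\ell}\sigma_Sw_S .
\]
Two sign vectors are \emph{neighbors} if they differ in exactly one entry.

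\begin{lemma}\label{lem:ex}
Let $1\le\ell\le\min\{d,k\}$ and $0<\lambda\le c_0\min\{1,\frac d{\ell\sqrt k}\}$, where $c_0=\frac1{1200}$. There exist functions $g_\sigma:\{-1,1\}^k\to[-\frac12,\frac12]$ with the following properties.
\begin{enumerate}
\item[(i)] If $\sigma,\sigma'$ are neighbors, then $\|g_\sigma-g_{\sigma'}\|_{L_\infty}\le4\lambda/\sqrt D$.
\item[(ii)] For uniformly random $\sigma$, with probability at least $0.96$ the function $g_\sigma$ has degree at most $d$ and $\|g_\sigma-\lambda p_\sigma\|_{L_2}\le\lambda/10$.
\end{enumerate}
\end{lemma}

\begin{proof}
For odd $m$, the function $P_m(t)=\sin(m\arcsin t)$ is, up to sign, the Chebyshev polynomial of degree $m$. It is $2m$-Lipschitz on $[-\frac12,\frac12]$. From $|\sin u-u|\le u^2/2$, $|\arcsin t|\le\frac\pi2|t|$ and $|\arcsin t-t|\le(\frac\pi2-1)t^2$ we get
\begin{equation}\label{eq:cheb}
\forall\ t\in[-1,1],\qquad|P_m(t)-mt|\le2m^2t^2 .
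\end{equation}
Let $m$ be the largest odd integer not exceeding $\max\{1,\min\{d/\ell,\sqrt k/25\}\}$ and let $\nu=m/(8\sqrt k)$. Then $m\ell\le d$ and $\nu\ge\frac1{600}\min\{1,\frac d{\ell\sqrt k}\}\ge2\lambda$. If $m>1$, then also $\nu\le\frac1{200}$. Denoting by $\tau$ the nearest point map from $\R$ to $[-\frac12,\frac12]$, define
\[
g_\sigma\eqdef\frac\lambda\nu\,P_m\Big(\tau\Big(\frac{p_\sigma}{8\sqrt k}\Big)\Big).
\]
Then $|g_\sigma|\le\frac12$ and $|g_\sigma-g_{\sigma'}|\le2\lambda|p_\sigma-p_{\sigma'}|$, which gives (i).

By Hoeffding's inequality and a union bound, $\PP\{\|p_\sigma\|_{L_\infty}>4\sqrt k\}\le2^{k+1}e^{-8k}<0.01$. Also $\E_\sigma\|p_\sigma\|_{L_4}^4\le3$. Hence, with probability at least $0.96$, both $\|p_\sigma\|_{L_\infty}\le4\sqrt k$ and $\|p_\sigma\|_{L_4}^4\le100$. In that case $\tau$ has no effect, so $g_\sigma$ has degree at most $m\ell$. If $m=1$ then $g_\sigma=\lambda p_\sigma$, and otherwise \eqref{eq:cheb} gives $\|g_\sigma-\lambda p_\sigma\|_{L_2}\le2\lambda\nu\|p_\sigma\|_{L_4}^2\le\lambda/10$.
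\end{proof}

The main step towards Theorem \ref{thm:bh} is an inequality in which the degree does not appear. As in Littlewood--Paley theory, we differentiate a convex functional along the noise semigroup. This controls each row of the Hessian only with a weight, and the symmetry of the Hessian lets us remove that weight.

\begin{proposition}\label{prop:grad}
For every $g:\{-1,1\}^n\to\R$ and every $\ell\ge1$,
\begin{equation}\label{eq:grad}
A_\ell(g)\le6^\ell\,\Big\|\sum_{i=1}^n|\partial_ig|\Big\|_{L_2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $W=\|\sum_i|\partial_ig|\|_{L_2}$ and $\mu_i=\|\partial_ig\|_{L_1}$. Then $A_1(g)\le\sum_i\mu_i\le W$, so we assume $\ell\ge2$. Deleting the variables on which $g$ does not depend, we also assume that every $\mu_i$ is positive. Sums over $i\ne j$ will run over ordered pairs.

Define $\psi:\R\to[0,\infty)$ by $\psi(0)=\psi'(0)=0$ and $\psi''(t)=(1+|t|)^{-5/4}$. Since $\psi(t)\le4|t|$, the function
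\[
\Phi(\rho)\eqdef\sum_i\mu_i\,\E\,\psi\Big(\frac{T_\rho\partial_ig}{\mu_i}\Big)
\]
maps $[0,1]$ into $[0,4W]$. We can therefore fix $\rho\in[\frac12,1]$ with $\Phi'(\rho)\le8W$. For $i\ne j$, set
\[
h_{ij}=T_\rho\partial_i\partial_jg,\qquad u_i=\mu_i+|T_\rho\partial_ig|,\qquad u_{ij}=\max_{x_j=\pm1}u_i,\qquad v_{ij}=u_{ij}u_{ji}.
\]
The chain rule gives $\Phi'(\rho)=\sum_{i\ne j}\E[\psi'(T_\rho\partial_ig/\mu_i)\,x_jh_{ij}]$. Write $T_\rho\partial_ig=a+\rho x_jh_{ij}$, where neither $a$ nor $h_{ij}$ depends on $x_j$. By the mean value theorem, the average of the $(i,j)$-th integrand over $x_j$ is
\[
\frac{h_{ij}}2\Big[\psi'\Big(\frac{a+\rho h_{ij}}{\mu_i}\Big)-\psi'\Big(\frac{a-\rho h_{ij}}{\mu_i}\Big)\Big]\ge\rho\,h_{ij}^2\,\mu_i^{1/4}u_{ij}^{-5/4}.
\]
As $h_{ij}=h_{ji}$, the AM--GM inequality applied to the terms $(i,j)$ and $(j,i)$ yields
\begin{equation}\label{eq:energy}
\sum_{i\ne j}\E z_{ij}\le16W,\qquad\mbox{where}\quad z_{ij}\eqdef h_{ij}^2(\mu_i\mu_j)^{1/8}v_{ij}^{-5/8}.
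\end{equation}

Let $\E_j$ denote averaging over $x_j$. Then $u_{ij}\le2\E_ju_i$, so $\E u_{ij}\le4\mu_i$. Since $u_i$ does not depend on $x_i$ and $u_j$ does not depend on $x_j$, we also have $v_{ij}\le4\E_i\E_j[u_iu_j]$. Using the Cauchy--Schwarz inequality and $\|\sum_iu_i\|_{L_2}\le2W$, we deduce that
\begin{equation}\label{eq:v}
\E\sqrt{\frac{v_{ij}}{\mu_i\mu_j}}\le4\qquad\mbox{and}\qquad\sum_{i\ne j}\E v_{ij}\le16W^2 .
\end{equation}
Now factor
\[
|h_{ij}|=z_{ij}^{1/2}\cdot v_{ij}^{1/4}\cdot\Big(\sqrt{\frac{v_{ij}}{\mu_i\mu_j}}\Big)^{1/8}.
\]
Since $\frac12+\frac14+\frac18=\frac78$, H\"older's inequality gives $\|h_{ij}\|_{L_{8/7}}\le4^{1/8}(\E z_{ij})^{1/2}(\E v_{ij})^{1/4}$. Applying it again in $(i,j)$, and then \eqref{eq:energy} and \eqref{eq:v}, we obtain
\begin{equation}\label{eq:hess}
\Big(\sum_{i\ne j}\|h_{ij}\|_{L_{8/7}}^{4/3}\Big)^{3/4}\le4^{1/8}(16W)^{1/2}(16W^2)^{1/4}\le10W .
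\end{equation}

Let $b_{ij}\ge0$ be given by $b_{ij}^2=\sum_{|S|=\ell,\ S\ni i,j}\hat g(S)^2$, and let $\Sigma=\sum_{i\ne j}b_{ij}^{4/3}$. By \eqref{eq:hyp} we have $(\rho/\sqrt7)^{\ell-2}b_{ij}\le\|h_{ij}\|_{L_{8/7}}$, so \eqref{eq:hess} shows that $\Sigma^{3/4}\le10\cdot6^{\ell-2}W$. It remains to check that $A_\ell(g)\le\Sigma^{3/4}$, which is a form of Blei's inequality (compare \cite{BPS14}).

Let $\beta$ be the symmetric matrix with zero diagonal and entries $\beta_{ij}=b_{ij}^{2/3}$. For $S=\{i_1<\cdots<i_\ell\}$ with $\hat g(S)\ne0$, put $\pi_S=\beta_{i_1i_2}\beta_{i_2i_3}\cdots\beta_{i_\ell i_1}>0$. Summing over these sets, we have
\[
\sum_S\pi_S\le\mathrm{tr}\,\beta^\ell\le(\mathrm{tr}\,\beta^2)^{\ell/2}=\Sigma^{\ell/2}\qquad\mbox{and}\qquad\sum_S\frac{\hat g(S)^2}{\pi_S^{1/\ell}}\le\sum_S\ \sum_{\substack{i,j\in S\\ i\ne j}}\frac{\hat g(S)^2}{\beta_{ij}}=\Sigma .
\]
Consequently, by H\"older's inequality,
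\[
A_\ell(g)^{\frac{2\ell}{\ell+1}}=\sum_S\Big(\frac{\hat g(S)^2}{\pi_S^{1/\ell}}\Big)^{\frac\ell{\ell+1}}\pi_S^{\frac1{\ell+1}}\le\Sigma^{\frac{3\ell}{2(\ell+1)}} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:growth} and \ref{thm:bh}]
Let $f\in\F_{n,d}$ and $g=T_{1/2}f$. For $x,z\in\{-1,1\}^n$, the polynomial $t\mapsto f(\frac{x+tz}2)$ has degree at most $d$ and is bounded by $1$ on $[-1,1]$. By Bernstein's inequality its derivative at $0$, which equals $\sum_iz_i\partial_ig(x)$, is at most $d$. Thus $\sum_i|\partial_ig|\le d$ and Proposition \ref{prop:grad} gives
\begin{equation}\label{eq:exp}
\forall\ r\ge1,\qquad A_r(f)=2^rA_r(g)\le12^rd .
\end{equation}

To replace $12^r$ by a power of $r$, we insert \eqref{eq:exp} into the bootstrap of Pellegrino and Teixeira \cite{PT26}, as adapted to the hypercube in \cite{Iva26,STV26}. This step is theirs, and we include it for completeness. For fixed $n$ and $d$, let
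\[
\Gamma\eqdef\sup_{f\in\F_{n,d}}\ \sum_{r\ge1}r^{-3}A_r(f)^2<\infty .
\]
Let $I$ be a uniformly random subset of $[n]$. For $a,b\ge2$, consider the matrix $(\hat f(S\cup T))_{S,T}$, where $S\subseteq I$, $|S|=a$ and $T\subseteq I^c$, $|T|=b$. Let $Z_{a,b}$ be the $\ell_{q_{a+b}}$-norm of its entries. Let $X_{a,b}$ be the $\ell_{q_a}$-norm of the Euclidean lengths of its rows, and $Y_{a,b}$ the $\ell_{q_b}$-norm of those of its columns. With $r=a+b$, the inequalities of H\"older and Minkowski give $Z_{a,b}\le X_{a,b}^{a/r}Y_{a,b}^{b/r}$ (see \cite[Lemma~4.2]{STV26}). Since $Y_{a,b}$ is distributed as $X_{b,a}$,
\begin{equation}\label{eq:two}
\E_IZ_{a,b}^2\le\tfrac ar\,\E_IX_{a,b}^2+\tfrac br\,\E_IX_{b,a}^2 .
\end{equation}
For $y\in\{-1,1\}^{I^c}$, the restriction $f_y=f(\cdot,y)$ belongs to $\F_{n,d}$. Minkowski's inequality and \eqref{eq:hyp}, applied to each function $y\mapsto\hat f_y(S)$, give
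\begin{equation}\label{eq:rows}
\sum_{b\ge2}\Big(\frac{a-1}{a+1}\Big)^bX_{a,b}^2\le\Big(\sum_{S\subseteq I,\,|S|=a}\E_y|\hat f_y(S)|^{q_a}\Big)^{2/q_a}\le\E_yA_a(f_y)^2 .
\end{equation}

Let $J_r$ be the set of integers within $r^{2/3}$ of $r/2$, and let $\theta_r=2^{-r}\sum_{a\in J_r}\binom ra$. Then $\theta_r\to1$, and for large $r$ we have $J_r\subseteq[2,r-2]$ and $\theta_rA_r(f)^{q_r}=\sum_{a\in J_r}\E_IZ_{a,r-a}^{q_r}$. By H\"older's inequality, \eqref{eq:two} and the symmetry of $J_r$,
\[
A_r(f)^2\le\theta_r^{-2}r^{1/r}\sum_{a\in J_r}\frac{2a}r\,\E_IX_{a,r-a}^2 .
\]
As $r\to\infty$, uniformly in $a\in J_r$,
\[
\theta_r^{-2}r^{1/r}\cdot\frac{2a}r\cdot\frac{a^3}{r^3}\cdot\Big(\frac{a+1}{a-1}\Big)^{r-a}\longrightarrow\frac{e^2}8<0.95 .
\]
Hence there is a universal $r_0$ such that
\[
\sum_{r\ge r_0}r^{-3}A_r(f)^2\le0.95\,\E_I\sum_{a,b\ge2}a^{-3}\Big(\frac{a-1}{a+1}\Big)^bX_{a,b}^2\stackrel{\eqref{eq:rows}}{\le}0.95\,\Gamma .
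\]
Using \eqref{eq:exp} for $r<r_0$, we find $\Gamma\le Cd^2+0.95\,\Gamma$, so $\Gamma\le20Cd^2$. Since $q_r\le q_\ell$ for $r\le\ell$, the left-hand side of \eqref{eq:bh} is at most
\[
1+\ell^{\frac1{2\ell}}\Big(\sum_{r=1}^\ell A_r(f)^2\Big)^{1/2}\le1+2\ell^{3/2}\sqrt\Gamma .
\]
This proves \eqref{eq:bh}. The upper bound in \eqref{eq:growth} follows from \eqref{eq:holder} and the estimate $L_\ell(f)\le\binom n\ell^{1/2}\|f\|_{L_2}$.

For the lower bounds, apply Lemma \ref{lem:ex} with $k=n$ and $\lambda=c_0\min\{1,\frac d{\ell\sqrt n}\}$. If $\sigma$ is as in (ii), then $g_\sigma\in\F_{n,d}$ and
\[
L_\ell(g_\sigma)\ge\sqrt D\,\E[g_\sigma p_\sigma]\ge0.9\,\lambda\sqrt D .
\]
This completes the proof of \eqref{eq:growth}. For $n\ge d^2$ it also gives $A_\ell(g_\sigma)\ge0.9\,c_0\ell^{-3/2}d$, by \eqref{eq:holder}.
\end{proof}

We turn to learning. An exact real value can carry arbitrarily many bits, so counting the functions $g_\sigma$ does not give a lower bound. Instead we hide $g_\sigma$ behind a random bounded polynomial of degree $d$ whose values on the sample behave like independent noise. We need the following result on matrices with independent columns \cite[Theorem~5.62]{Ver12}. Let $a_1,\ldots,a_N$ be independent random vectors in $\R^K$, where $K\ge N$, with $\E\,a_ta_t^\top=\mathrm{Id}$ and $\|a_t\|_2^2=K$ almost surely. Then the matrix $G=(\langle a_t,a_u\rangle/K)_{t,u\le N}$ satisfies
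\begin{equation}\label{eq:ver}
\E\|G-\mathrm{Id}\|_{\mathrm{op}}\le C\sqrt{\frac{\kappa\log N}K},\qquad\mbox{where}\quad\kappa=\E\max_{t\le N}\sum_{u\ne t}\frac{\langle a_t,a_u\rangle^2}K .
\end{equation}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:learn}]
Let $\lambda=10\sqrt\e$. If $\ell\ge1$, take $k=\lfloor(c_0d/(\ell\lambda))^2\rfloor$. For $\e<c_\ell$ we have $k\ge\ell$ and $\lambda\le c_0$, so Lemma \ref{lem:ex} provides functions $g_\sigma$. If $\ell=0$, take $k=0$, $D=1$ and $g_\sigma=\lambda\sigma$, for which the conclusions of the lemma are immediate. In both cases $k\le d^2/\e$ and $D\ge c_\ell(d^2/\e)^\ell$. Therefore
\begin{equation}\label{eq:Delta}
\Delta\eqdef\frac{4\lambda}{\sqrt D}\le\frac{C_\ell}{\sqrt M}.
\end{equation}

Suppose that $N$ queries suffice for \eqref{eq:goal}, and extend the algorithm arbitrarily to inputs that do not come from $\F_{n,d}$. Let $s\le n-k$ and let $\xi:\{-1,1\}^s\to\R$ be a random function such that
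\begin{equation}\label{eq:noise}
\deg\xi\le d,\qquad\hat\xi(\varnothing)=0,\qquad\PP\{\|\xi\|_{L_\infty}\le\tfrac12\}\ge0.99 .
\end{equation}
Consider $f(x,y)=g_\sigma(x)+\xi(y)$, where $x$ and $y$ are disjoint blocks of the $n$ variables. Let $\PP_\sigma$ be the law of $N$ random queries to $f$, averaged over $\xi$. We claim that
\begin{equation}\label{eq:tv}
\mathrm{d}_{\mathrm{TV}}(\PP_\sigma,\PP_{\sigma'})>\tfrac12\quad\mbox{for some neighbors }\sigma,\sigma'.
\end{equation}

This follows by Assouad's method \cite{Ass83}. Choose $\sigma$ uniformly and independently of $\xi$, run the algorithm, and guess each $\sigma_S$ to be the sign of $\hat h(S)$. Outside an event of probability at most $0.04+0.01+0.1$, the vector $\sigma$ is as in Lemma \ref{lem:ex}(ii), $f\in\F_{n,d}$ and \eqref{eq:goal} holds. Since $\hat f(S)=\hat g_\sigma(S)$ for $S\subseteq[k]$, we then have
\[
\sum_{S\subseteq[k],\,|S|=\ell}\Big(\hat h(S)-\frac{\lambda\sigma_S}{\sqrt D}\Big)^2\le\Big(\sqrt\e+\frac\lambda{10}\Big)^2=\frac{\lambda^2}{25},
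\]
so at most $D/25$ guesses are wrong. The expected proportion of wrong guesses is thus at most $0.19$. If \eqref{eq:tv} failed, conditioning on the other signs would show that each guess is wrong with probability at least $\frac14$. This proves the claim.

We now choose $\xi$ so as to contradict \eqref{eq:tv} when $N$ is small. Denote the two blocks of the $t$-th query point by $X_t$ and $Y_t$. Given the query points, replacing $\sigma$ by a neighbor translates the vector of observed values by a fixed vector of Euclidean length at most $\Delta\sqrt N$, by Lemma \ref{lem:ex}(i). Below, $\gamma\in(0,\frac12]$ is a small constant depending only on $\ell$.

\smallskip
\noindent\emph{Case 1: $M\le2^{d/2}$.} Suppose that $N\le\gamma M$. Take $s=d$ and $\xi(y)=y_d\,\zeta(y_1,\ldots,y_{d-1})$, where the values of $\zeta$ are independent with density $\varphi^2$, and $\varphi(t)=\sqrt2\cos(\pi t){\bf 1}_{|t|\le1/2}$. Then \eqref{eq:noise} holds. Except with probability $N^22^{-d}\le\frac14$, the $N$ queries involve distinct values of $\zeta$. Given such query points, the $\xi(Y_t)$ are independent with density $\varphi^2$. For $a,b\in\R$,
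\[
\int_\R\big(\varphi(t-a)-\varphi(t-b)\big)^2\,dt\le(a-b)^2\int_\R\varphi'(t)^2\,dt=\pi^2(a-b)^2 .
\]
The squared Hellinger distance $\int(\sqrt p-\sqrt q)^2$ is subadditive under products and dominates $\mathrm{d}_{\mathrm{TV}}^2$. Hence all neighbors satisfy
\[
\mathrm{d}_{\mathrm{TV}}(\PP_\sigma,\PP_{\sigma'})\le\tfrac14+\pi\Delta\sqrt N\stackrel{\eqref{eq:Delta}}{\le}\tfrac14+C_\ell\sqrt\gamma ,
\]
which contradicts \eqref{eq:tv} for small $\gamma$. This proves the lower bound in \eqref{eq:learn2}, and hence that in \eqref{eq:learn} in this range.

\smallskip
\noindent\emph{Case 2: $M>2^{d/2}$.} Here $d\le3\log M$. Suppose that $N\le\gamma M^{d/(d+1)}/\log M$. For a large universal constant $C_1$, take
\[
s=\big\lceil C_1dM^{\frac1{d+1}}\big\rceil,\qquad K=\binom sd\ge C_1^dM^{\frac d{d+1}},\qquad\xi=\frac1{8\sqrt{sK}}\sum_{T\subseteq[s],\,|T|=d}\zeta_Tw_T,
\]
where the $\zeta_T$ are independent standard Gaussian variables. As $M^{1/(d+1)}\le e^{2\ell}/\e$, the assumption on $n$ ensures that $k+s\le n$. Each $\xi(y)$ has variance $\frac1{64s}$, so $\PP\{\|\xi\|_{L_\infty}>\frac12\}\le2^{s+1}e^{-8s}<0.01$ and \eqref{eq:noise} holds.

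Given the query points, $(\xi(Y_t))_{t\le N}$ is Gaussian with covariance $\frac1{64s}G$, where $G$ is the matrix in \eqref{eq:ver} for the vectors $a_t=(w_T(Y_t))_{|T|=d}$. Conditionally on $Y_t$, the variables $\langle a_t,a_u\rangle^2/K$ with $u\ne t$ are independent. They have mean $1$ and, by \eqref{eq:hyp}, variance at most $9^d$. Their sum $V_t$ thus has mean $N-1$ and variance at most $9^dN$, whence
\[
\kappa=\E\max_{t\le N}V_t\le N+\Big(\sum_{t\le N}\mathrm{Var}\,V_t\Big)^{1/2}\le4^dN .
\]
Since $N\log N\le M^{d/(d+1)}$, inequality \eqref{eq:ver} gives $\E\|G-\mathrm{Id}\|_{\mathrm{op}}\le C(4/C_1)^{d/2}\le\frac18$. So, with probability at least $\frac34$, all eigenvalues of the covariance are at least $\frac1{128s}$. On this event the two conditional laws corresponding to neighbors have relative entropy at most $64sN\Delta^2$. By Pinsker's inequality and the bound $sN\le6C_1\gamma M$,
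\[
\mathrm{d}_{\mathrm{TV}}(\PP_\sigma,\PP_{\sigma'})\le\tfrac14+\Delta\sqrt{32sN}\stackrel{\eqref{eq:Delta}}{\le}\tfrac14+C_\ell\sqrt\gamma .
\]
For small $\gamma$ this again contradicts \eqref{eq:tv}.
\end{proof}

The matching algorithm first finds a rough approximation of $f$ and subtracts it to reduce the variance, as in Bakhvalov's method for randomized integration \cite{Bak59}. It then thresholds as in \cite{EI22}.

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:learn}]
We use the median-of-means estimator (see \cite{LM19}). For $v\ge1$ and $\delta\in(0,\frac12)$, it takes $O(v\log\frac1\delta)$ independent copies of a random variable $Z$ and, with probability at least $1-\delta$, returns $\E Z$ up to an error $\sqrt{\mathrm{Var}(Z)/v}$.

Suppose first that we know numbers $\alpha_S$ with $|\alpha_S-\hat f(S)|\le b$ for all $|S|\le\ell$. If $\ell\ge1$, let $h=\sum_{|\alpha_S|>2b}\alpha_Sw_S$. Then $|\hat h(S)-\hat f(S)|\le\min\{|\hat f(S)|,3b\}$ for $|S|\le\ell$, so
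\[
\|h-f_{\le\ell}\|_{L_2}^2\le(3b)^{\frac2{\ell+1}}\sum_{|S|\le\ell}|\hat f(S)|^{\frac{2\ell}{\ell+1}}\stackrel{\eqref{eq:bh}}{\le}\big(C_\ell\,b^2d^{2\ell}\big)^{\frac1{\ell+1}}.
\]
Thus \eqref{eq:goal} holds for $b^2=c_\ell/M$. If $\ell=0$, the same is true with $h=\alpha_\varnothing$.

Next suppose that we know a function $g$ with $\|f-g\|_{L_2}^2\le3\eta$. The variable $(f-g)(X)w_S(X)+\hat g(S)$ has mean $\hat f(S)$ and variance at most $3\eta$. By a union bound, the required $\alpha_S$ can be found with probability at least $0.95$ from
\begin{equation}\label{eq:stage2}
C_\ell(1+\eta M)\log n
\end{equation}
fresh queries. Taking $g=0$ and $\eta=1$ proves the upper bound in \eqref{eq:learn2}. It also proves \eqref{eq:learn} when $M\le2^{d/2}$, since then $M^{1/(d+1)}\le\sqrt2$.

We now find such a $g$ for a given $\eta\in(0,1)$. By \eqref{eq:bh}, the $\ell_{q_d}$-norm of $\hat f$ is at most $B\eqdef Cd^{5/2}$. Set $b_0^2=\eta^{d+1}B^{-2d}$ and round each $\hat f(S)$ towards zero to a multiple $z_Sb_0$ of $b_0$, where $z_S\in\mathbb Z$. The resulting function $\tilde f$ satisfies
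\[
\|f-\tilde f\|_{L_2}^2\le b_0^{2-q_d}B^{q_d}=\eta\qquad\mbox{and}\qquad\sum_S|z_S|\le\sum_S|z_S|^{q_d}\le(B/b_0)^{q_d}=(B^2/\eta)^d .
\]
Hence $\tilde f$ lies in the set $\mathscr N$ of all sums of at most $(B^2/\eta)^d$ terms $\pm b_0w_S$ with $|S|\le d$, and $\log|\mathscr N|\le Cd(B^2/\eta)^d\log n$. For $g\in\mathscr N$, the variable $Z=(f-g)(X)^2$ has $\mathrm{Var}\,Z\le9^d(\E Z)^2$ by \eqref{eq:hyp}. Apply the estimator with $v=4\cdot9^d$ and $\delta=1/(20|\mathscr N|)$. With probability at least $0.95$ it returns every $\|f-g\|_{L_2}^2$ with relative error at most $\frac12$, and then the $g$ with the smallest estimate satisfies $\|f-g\|_{L_2}^2\le3\eta$. This uses at most
\begin{equation}\label{eq:stage1}
(C_2d^5/\eta)^d\log n
\end{equation}
queries, where $C_2$ is universal. For $\eta\ge1$ we take $g=0$ at no cost.

With $\eta=C_2d^5M^{-1/(d+1)}$, the sum of \eqref{eq:stage2} and \eqref{eq:stage1} is at most $C_\ell d^5M^{d/(d+1)}\log n$. If $M>2^{d/2}$ then $d\le3\log M$, and \eqref{eq:learn} follows.
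\end{proof}

\section{Concluding remarks}\label{sec:3}

\noindent{\bf 1.} The acceptance probability of a quantum algorithm making $t$ (controlled) queries to $x\in\{-1,1\}^n$ belongs to $\F_{n,2t}$ \cite{BBCMW01}, so Theorem \ref{thm:growth} removes the logarithms from the bound of Girish. Her question was answered for the top level $\ell=2t$ in \cite{ESP26}. On fixed levels, amplifying the Forrelation polynomial of Aaronson and Ambainis \cite{AA18} shows that no further improvement is possible.

\begin{corollary}
If $1\le\ell\le\min\{t,n\}$, the supremum of $L_\ell$ over acceptance probabilities of $t$-query quantum algorithms on $n$ bits is $\Theta_\ell\big(\min\{t,\sqrt n\}\,n^{(\ell-1)/2}\big)$.
\end{corollary}

\begin{proof}
Only the lower bound remains. Let $k$ be the largest power of two with $k\ell\le n$, let $H$ be the orthogonal $k\times k$ Hadamard matrix and let $u=k^{-1/2}(1,\ldots,1)$. Let $D_1,\ldots,D_\ell$ be diagonal matrices carrying disjoint blocks of the variables, and put $U=D_1HD_2\cdots HD_\ell$. The polynomial $p=\langle u,Uu\rangle$ is bounded by $1$ and has $k^\ell$ nonzero coefficients, all on level $\ell$ and of modulus $k^{-(\ell+1)/2}$. In particular $\|p\|_{L_2}^2=1/k$.

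Let $m$ be the largest odd integer not exceeding $\max\{1,\min\{t/\ell,3^{-\ell}\sqrt k/4\}\}$ and let $R=2uu^\top-\mathrm{Id}$. The matrix $URU^\top R$ rotates the plane spanned by $u$ and $Uu$ by twice the angle from $u$ to $Uu$, so
\[
\big\langle u,(URU^\top R)^{(m-1)/2}Uu\big\rangle=\cos(m\arccos p)=\pm P_m(p).
\]
The Hadamard test for this product makes $m\ell\le t$ queries and accepts with probability $\frac12(1\pm P_m(p))$. If $m>1$, then \eqref{eq:cheb} and \eqref{eq:hyp} give $\|P_m(p)-mp\|_{L_2}\le2m^23^\ell/k\le\frac m2\|p\|_{L_2}$, and if $m=1$ this distance is zero. Therefore
\[
L_\ell(P_m(p))\ge k^{\frac{\ell+1}2}\,\E[P_m(p)\,p]\ge\tfrac m2\,k^{\frac{\ell-1}2}\ge c_\ell\min\{t,\sqrt n\}\,n^{\frac{\ell-1}2}.\qedhere
\]
\end{proof}

\noindent{\bf 2.} The classical proof of Littlewood's $\frac43$-inequality, and the proof of $A_2(f)\le Cd^{3/2}$ in \cite{STV26}, go through the mixed norm
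\[
\mathsf R(f)=\sum_i\Big(\sum_{j\ne i}\hat f(\{i,j\})^2\Big)^{1/2}.
\]
This route cannot lead to Theorem \ref{thm:bh}. Let $d\ge2$ and $r=\lfloor d/2\rfloor$, and use Theorem \ref{thm:growth} to choose $g\in\F_{r^2,r}$ with $L_1(g)\ge cr$. Take variables $y\in\{-1,1\}^r$ and a separate block $x^a$ of $r^2$ variables for each $a\in\{-1,1\}^r$. The function $f=\sum_a{\bf 1}_{\{y=a\}}\,g(x^a)$ is bounded by $1$ and has degree at most $d$. The coefficient of $x_i^ay_j$ in $f$ has modulus $2^{-r}|\hat g(\{i\})|$, so $\mathsf R(f)\ge\sqrt r\,L_1(g)\ge cd^{3/2}$.

\medskip

\noindent{\bf 3.} If $g$ takes values in $\{-1,1\}$, then $\sum_i|\partial_ig(x)|$ is the sensitivity of $g$ at $x$. By Proposition \ref{prop:grad} and \eqref{eq:holder}, a Boolean function of any degree whose sensitivity has $L_2$-norm $s$ satisfies $L_\ell(g)\le C_\ell s\,n^{(\ell-1)/2}$. The $L_2$-norm in \eqref{eq:grad} cannot be replaced by the $L_1$-norm: the indicator of a point has $A_2(g)=2^{-n}\binom n2^{3/4}$ and $\sum_i\|\partial_ig\|_{L_1}=n2^{-n}$.

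\medskip

\noindent{\bf 4.} We have not determined the logarithmic factors in Theorem \ref{thm:learn} or the powers of $\ell$ in Theorems \ref{thm:growth} and \ref{thm:bh}. Some lower bound on $n$ is necessary in Theorem \ref{thm:learn}, since $O_d(n^d\log n)$ random queries identify $f\in\F_{n,d}$ exactly with high probability \cite{EIS23}.

\end{document}
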